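# A Short Proof and a Correction of the Error Bound for Per-Class Statistic Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Per-Class Statistic Estimation (PCSE), due to Luo et al., estimates the first and second moments of each class from noisily labeled data. Its main theorem is a finite-sample error bound. That theorem is false as stated, so it cannot be proved in full generality: in a three-class example satisfying all its hypotheses, the error tends to $1/4$ while the bound tends to zero. We determine exactly the distributions for which it holds, and for all of them we give a short proof from one algebraic identity and the concentration of two sample averages. The proof recovers the published constants and removes the explicit dependence on the feature dimension. After one matrix in the estimator is replaced, the same argument gives the claimed guarantee for every distribution.

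**Index Terms**—Label noise, Statistic estimation, Error bound, Consistency.

## 1 Introduction

A generative classifier needs the mean and covariance of each class, and label noise distorts both. Luo et al. [1] proposed PCSE to remove this distortion. Their Theorem 1 bounds its error when the transition matrix $\mathbf T$ is known, and their Theorem 2 asserts convergence even when $\mathbf T$ is estimated with bias.

The proof in [1], the only one known to us, treats the estimator as a product of four random matrices. It controls the noisy class means coordinate by coordinate, perturbs two matrix inverses, bounds the norm of every factor, and telescopes the product. It also starts from a population identity that fails for most distributions.

Most of these steps can be avoided. The first two factors multiply to a plain sample average, and clearing the remaining denominators makes it unnecessary to compare any two inverses. The contributions are the following.

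- **Proof.** We give a short proof of Theorem 1 of [1], with a stronger conclusion, whenever the population identity holds.
- **Scope.** We show that the theorem fails whenever the identity fails, so no further case can be proved.
- **Repair.** We prove the bound for a corrected estimator without assuming the identity, and we quantify the effect of an inexact $\mathbf T$.

Sections 2 and 3 cover earlier work and the setting. Section 4 derives the identities, Section 5 states the results, and Section 6 gives counterexamples. Section 7 concludes. All proofs appear in the supplementary material at the end.

## 2 Related Work

### 2.1 Statistic Estimation Based Methods

Quadrianto et al. [2] recover class-conditional means by inverting a mixing matrix. For noisy labels, correction by $\mathbf T^{-1}$ appears in Natarajan et al. [3] and Patrini et al. [4]. In the binary case, Patrini et al. [5] estimate the centroid, and the NESC method of Gao et al. [6] estimates per-class moments. The corrected estimator below is this known construction, and for two classes it is NESC as reported in [1].

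PCSE instead inverts a different matrix $\mathbf M$, taken from Ding et al. [7]. We have found no earlier report that this makes PCSE inconsistent.

### 2.2 Concentration of Sample Averages

Our only cited tool, apart from the law of large numbers, is McDiarmid's inequality [8], which [1] also uses. Applying it to the norm of a vector average is a standard idea [9, Ch. 4]. Clearing the denominator is the usual way to analyze a ratio estimator.

## 3 Preliminaries

Let $Y,\widetilde Y\in\{\mathbf e_1,\dots,\mathbf e_C\}$, $C\ge2$, be the clean and noisy labels of $X\in\mathbb R^d$. Assume
$$P(\widetilde Y=\mathbf e_j\mid X,\,Y=\mathbf e_i)=T_{ij},$$
where $\mathbf T$ is invertible and each prior $\pi_k=P(Y=\mathbf e_k)$ is positive.

Fix $s\in\{1,2\}$. Put $Z=X$ if $s=1$ and $Z=\mathrm{vec}(XX^\top)$ if $s=2$, and assume $\|Z\|_2\le R$. From $n$ independent copies $(\mathbf z_i,\widetilde{\mathbf y}_i)$ of $(Z,\widetilde Y)$, the goal is to estimate the matrix $\mathbf U$ with columns $\mathbf u_k=\mathbb E[Z\mid Y=\mathbf e_k]$.

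For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_{\max}$ is the largest absolute entry. The subscripts $\min$ and $\max$ on a vector select its extreme entries.

**TABLE 1.** Further symbols.

| Symbol | Meaning |
|---|---|
| $\mathbf q=\mathbf T^\top\boldsymbol\pi$, $\ \widehat{\mathbf q}=\frac1n\sum_i\widetilde{\mathbf y}_i$ | Noisy prior and its estimate |
| $\widehat{\boldsymbol\pi}=\mathbf T^{-\top}\widehat{\mathbf q}$ | Estimated clean prior |
| $\boldsymbol\Lambda$, $\widehat{\boldsymbol\Lambda}$ | $\mathrm{diag}(\boldsymbol\pi)$, $\mathrm{diag}(\widehat{\boldsymbol\pi})$ |
| $\widehat{\mathbf A}=\frac1n\sum_i\mathbf z_i\widetilde{\mathbf y}_i^\top$ | Empirical noisy centroid |
| $\tau=\lVert\mathbf T^{-1}\rVert_1$ | Noise level |
| $t=\sqrt{\log(8C/\delta)/(2n)}$ | Deviation scale, for $0<\delta<1$ |

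Since $\mathbf T^{-1}\mathbf 1=\mathbf 1$, we have $\tau\ge1$ and $\sum_k\widehat\pi_k=1$.

### 3.1 The PCSE Estimator

Let $\mathbf K_{ij}=\mathbf I-(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ be the matrix that swaps coordinates $i$ and $j$. PCSE is given by
$$\mathbf M=\sum_{i,j}\pi_iT_{ij}\mathbf K_{ij},\qquad \widehat{\mathbf M}=\sum_{i,j}\widehat\pi_iT_{ij}\mathbf K_{ij},\qquad \widehat{\mathbf U}=\widehat{\mathbf A}\widehat{\mathbf M}^{-1}\widehat{\boldsymbol\Lambda}^{-1}.\tag{1}$$
In [1], $\widehat{\mathbf A}$ is written as the matrix of empirical noisy class means times $\mathrm{diag}(\widehat{\mathbf q})$.

As in [1], $\mathbf M$ is assumed invertible, and the estimator is considered only when $\widehat{\mathbf M}$ is invertible and $\widehat\pi_{\min}>0$. Thus a bound holds "with probability at least $1-\delta$" if, outside an event of probability at most $\delta$, it holds whenever the estimator is defined.

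Let $\kappa$ and $\widehat\kappa$ be the spectral condition numbers of $\mathbf M$ and $\widehat{\mathbf M}$. Since $\widehat{\mathbf M}\mathbf 1=\mathbf 1$, we have $1\le\|\widehat{\mathbf M}^{-1}\|_2\le\widehat\kappa$.

### 3.2 The Published Bound

Theorem 1 of [1] claims that if $n>2C^2\tau^2\log(8C/\delta)$, then with probability at least $1-\delta$,
$$\|\widehat{\mathbf U}-\mathbf U\|_2\le\gamma\sqrt{\frac{2d^sC}{n\widehat q_{\min}}\log\frac{8d^sC}{\delta}}+(\zeta\tau+\beta)\,t,\tag{2}$$
where
$$\zeta=\frac{R\sqrt C}{\pi_{\min}}\Big(\frac{\xi_M\widehat\kappa}{\widehat\pi_{\min}}+2C\widehat q_{\max}\Big),\qquad\beta=\frac{R\sqrt C\,\xi_M\kappa}{\pi_{\min}},\qquad\gamma=\frac{R\,\xi_M\kappa\,q_{\max}}{\pi_{\min}}.$$
The statement leaves $\xi_M$ as an unspecified positive constant. Its proof takes $\xi_M=\max\{\|\mathbf M\|_{\max}^{-1},\|\widehat{\mathbf M}\|_{\max}^{-1}\}$, which lies in $[1,C]$.

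In the text we consulted, Eqs. (21)–(22) of [1] and the formula for $\zeta$ show the estimated noisy prior in a denominator where the derivation and the proof use the clean one. We follow the derivation and the proof. Example 1 below refutes either reading.

## 4 The Proposed Argument

Conditioning on $(X,Y)$ gives $\mathbb E[\widetilde Y^\top\mid X,Y]=Y^\top\mathbf T$, and hence
$$\mathbb E\widehat{\mathbf A}=\mathbf U\boldsymbol\Lambda\mathbf T.\tag{3}$$
The population identity of [1, Eqs. (7) and (14)] is therefore equivalent to
$$\mathbf U\boldsymbol\Lambda\mathbf T=\mathbf U\boldsymbol\Lambda\mathbf M.\tag{H}$$
This does not follow from the noise model. Its derivation in [1, Eq. (4)], inherited from [7], averages over the class prior inside an expectation that is already conditioned on $Y$.

Two elementary identities drive the analysis. First, expanding $\mathbf K_{ij}$ in (1) gives
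$$\mathbf M=\mathbf I-\boldsymbol\Lambda-\mathrm{diag}(\mathbf q)+\boldsymbol\Lambda\mathbf T+\mathbf T^\top\boldsymbol\Lambda.\tag{4}$$
The same formula gives $\widehat{\mathbf M}$ in terms of $\widehat{\boldsymbol\Lambda}$ and $\widehat{\mathbf q}$. Second, for any invertible $\mathbf G$ and $\mathbf P$,
$$(\widehat{\mathbf A}\mathbf G^{-1}\mathbf P^{-1}-\mathbf U)\,\mathbf P=(\widehat{\mathbf A}-\mathbf U\boldsymbol\Lambda\mathbf T)\mathbf G^{-1}+\mathbf U\boldsymbol\Lambda(\mathbf T-\mathbf G)\mathbf G^{-1}+\mathbf U(\boldsymbol\Lambda-\mathbf P),\tag{5}$$
because both sides equal $\widehat{\mathbf A}\mathbf G^{-1}-\mathbf U\mathbf P$.

The last two terms of (5) can be bounded column by column. As $\|\mathbf u_k\|_2\le R$ and $\sum_k\pi_k=1$, every $C\times C$ matrix $\mathbf H$ and every $\mathbf v\in\mathbb R^C$ satisfy
$$\|\mathbf U\boldsymbol\Lambda\mathbf H\|_F\le R\sqrt C\,\|\mathbf H\|_{\max},\qquad\|\mathbf U\,\mathrm{diag}(\mathbf v)\|_F\le R\sqrt C\,\|\mathbf v\|_\infty.\tag{6}$$
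The randomness is handled by one lemma.

**Lemma 1 (Concentration of two averages).** *With probability at least $1-\delta$,*
$$\|\widehat{\mathbf q}-\mathbf q\|_\infty\le t\qquad\text{and}\qquad\|\widehat{\mathbf A}-\mathbf U\boldsymbol\Lambda\mathbf T\|_F\le\sqrt8\,Rt.$$

## 5 Theoretical Analyses

### 5.1 Estimation Error Bound

The first result shows that the published theorem holds for a given distribution if and only if (H) does.

**Theorem 1 (Error of PCSE under clean $\mathbf T$).**

*(a) Suppose (H) holds. For every $n$, with probability at least $1-\delta$,*
$$\|\widehat{\mathbf U}-\mathbf U\|_F\le\frac{5\,\widehat\kappa\,R\sqrt C\,\tau t}{\widehat\pi_{\min}}.\tag{7}$$
*In particular, (2) holds with the absolute constant $\xi_M=5/2$.*

*(b) Suppose also that $n>2C^2\tau^2\log(8C/\delta)$. On the same event, $\|\widehat{\mathbf U}-\mathbf U\|_F\le\zeta\tau t$ for every $\xi_M\ge1$. Hence (2) also holds with the value of $\xi_M$ used in the proof in [1].*

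*(c) Suppose (H) fails. For any fixed $\delta$ and any bounded choice of $\xi_M$, the probability that $\widehat{\mathbf U}$ is defined and violates (2) tends to $1$ as $n\to\infty$.*

**Remark 1.** Under (H), part (a) already proves the published statement. It uses a stronger norm, needs no sample-size condition, and discards the terms in $\beta$ and $\gamma$. Part (b) serves only to match the particular constant chosen in the original proof.

Condition (H) disappears if the transition matrix is inverted in place of $\widehat{\mathbf M}$. Let $\widehat{\mathbf T}$ be any invertible estimate of $\mathbf T$, possibly computed from the same sample. Put $\check{\boldsymbol\pi}=\widehat{\mathbf T}^{-\top}\widehat{\mathbf q}$ and, when $\check\pi_{\min}>0$,
$$\check{\mathbf U}=\widehat{\mathbf A}\widehat{\mathbf T}^{-1}\mathrm{diag}(\check{\boldsymbol\pi})^{-1}.$$

**Theorem 2 (Error of the corrected estimator under clean or noisy $\mathbf T$).** *Whether or not (H) holds, for every $n$, with probability at least $1-\delta$,*
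$$\|\check{\mathbf U}-\mathbf U\|_F\le\frac{R\sqrt C\,\|\widehat{\mathbf T}^{-1}\|_1}{\check\pi_{\min}}\Big(4t+2\|\mathbf T-\widehat{\mathbf T}\|_{\max}\Big).\tag{8}$$
*In particular, if $\widehat{\mathbf T}=\mathbf T$, then (2) holds with $\check{\mathbf U}$ in place of $\widehat{\mathbf U}$ and $\xi_M=2$.*

**Remark 2.** Theorem 2 of [1] charges only $\mathcal O(\|\mathbf T-\widehat{\mathbf T}\|_1/\sqrt n)$ for an inexact transition matrix. If the estimator still uses the true $\mathbf T$ and (H) holds, this follows by substituting
$$\tau\le\|\widehat{\mathbf T}^{-1}\|_1\big(1+\tau\|\mathbf T-\widehat{\mathbf T}\|_1\big)$$
into (2). If the estimator uses $\widehat{\mathbf T}$, the claim is false (Example 2). The same example shows that the last term of (8) cannot be divided by $\sqrt n$.

### 5.2 Relationship between $\mathbf M$ and $\mathbf T$

**Theorem 3 (When the two matrices agree).** *We have $\mathbf M=\mathbf T$ if and only if either $\mathbf T=\mathbf I$, or $C=2$ and $T_{12}=T_{21}$. If $\mathbf u_1,\dots,\mathbf u_C$ are linearly independent, these are the only cases in which (H) holds.*

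**Remark 3.** For linearly independent class statistics, PCSE is thus consistent only under no noise or symmetric binary noise. The general multi-class guarantee requires the estimator of Theorem 2.

## 6 Counterexamples

In both examples, $Y$ is uniform and $X=Y\in\mathbb R^C$. Then $R=1$, and $\mathbf U=\mathbf I$ for $s=1$. The clean posterior takes every value $\mathbf e_k$, so the sufficiently scattered assumption of [1] holds.

**Example 1 (Theorem 1 of [1] fails).** Take $C=3$ and symmetric noise of rate $1/3$. Let $\mathbf N$ be the orthogonal projection with all entries $1/3$. Both priors are uniform, and (4) gives
$$\mathbf T=\tfrac12\mathbf I+\tfrac12\mathbf N,\qquad\mathbf M=\tfrac13\mathbf I+\tfrac23\mathbf T=\tfrac23\mathbf I+\tfrac13\mathbf N.$$
Both matrices are invertible. By (3) and the strong law of large numbers, almost surely
$$\widehat{\mathbf U}\to\mathbf T\mathbf M^{-1}=\tfrac34\mathbf I+\tfrac14\mathbf N,\qquad\|\widehat{\mathbf U}-\mathbf U\|_2\to\tfrac14.$$
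The right side of (2) tends to zero. For $s=2$ the columns of $\mathbf U$ are again orthonormal, so the limiting error is again $1/4$.

**Example 2 (Theorem 2 of [1] fails, even under (H)).** Take $C=2$, $s=1$, symmetric noise of any rate $\epsilon\in(0,1/2)$, and $\widehat{\mathbf T}=\mathbf I$. That theorem requires $\mathbf I+(\mathbf T-\widehat{\mathbf T})\widehat{\mathbf T}^{-1}$ to have a bounded inverse, which holds because this matrix is $\mathbf T$. When built from $\widehat{\mathbf T}$, both PCSE and $\check{\mathbf U}$ equal the matrix of empirical noisy class means, which converges to $\mathbf T$. The error tends to $\|\mathbf T-\mathbf I\|_2=2\epsilon$, while the claimed bound tends to zero.

## 7 Conclusion and Future Work

The error bound for PCSE holds exactly under (H), and there it follows from identity (5) and Lemma 1. The same two facts give an unconditional bound for the corrected estimator. These results concern moment estimation and do not contradict the classification accuracies reported in [1]. It remains to be tested whether the correction improves those accuracies.

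---

# Supplementary Material

## 1 Proof of Lemma 1

McDiarmid's inequality [8] concerns a function $f$ of $n$ independent variables. If changing any one variable changes $f$ by at most $c/n$, then $P(f>\mathbb Ef+r)\le e^{-2nr^2/c^2}$ for all $r>0$.

Applied to each $\pm\widehat q_k$ with $c=1$, it shows that the first bound fails with probability at most $2Ce^{-2nt^2}=\delta/4$.

Now take $f=\|\widehat{\mathbf A}-\mathbb E\widehat{\mathbf A}\|_F$. The matrices $\mathbf z_i\widetilde{\mathbf y}_i^\top$ are independent and have Frobenius norm at most $R$. Hence $c=2R$ is admissible, and $(\mathbb Ef)^2\le\mathbb Ef^2\le R^2/n$. Except with probability $\delta/2$,
$$f\le\frac{R}{\sqrt n}\Big(1+\sqrt{2\log(2/\delta)}\Big)\le\frac{R}{\sqrt n}\sqrt{2+4\log(2/\delta)}\le\sqrt8\,Rt.$$
Equation (3) and a union bound finish the proof. ∎

## 2 Proof of Theorem 1

**(a)** Work on the event of Lemma 1, and put $S=R\sqrt C\,\tau t$. The vector $\mathbf v=\widehat{\boldsymbol\pi}-\boldsymbol\pi=\mathbf T^{-\top}(\widehat{\mathbf q}-\mathbf q)$ satisfies $\|\mathbf v\|_\infty\le\tau t$. By (4),
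$$(\widehat{\mathbf M}-\mathbf M)_{jk}=\begin{cases}v_jT_{jk}+v_kT_{kj},&j\ne k,\\ v_k(2T_{kk}-1)-(\widehat q_k-q_k),&j=k,\end{cases}$$
so $\|\widehat{\mathbf M}-\mathbf M\|_{\max}\le2\tau t$. Since $C\ge2$ and $\tau\ge1$,
$$B:=\sqrt8\,Rt+R\sqrt C\,\|\widehat{\mathbf M}-\mathbf M\|_{\max}\le2S+2S.$$

Apply (5) with $\mathbf G=\widehat{\mathbf M}$ and $\mathbf P=\widehat{\boldsymbol\Lambda}$. By (H), the middle term equals $\mathbf U\boldsymbol\Lambda(\mathbf M-\widehat{\mathbf M})\widehat{\mathbf M}^{-1}$. Lemma 1 and (6) then give
$$\widehat\pi_{\min}\|\widehat{\mathbf U}-\mathbf U\|_F\le\|(\widehat{\mathbf U}-\mathbf U)\widehat{\boldsymbol\Lambda}\|_F\le\widehat\kappa B+S\le5\widehat\kappa S.\tag{9}$$
This is (7). As $\pi_{\min}\le1/2$, the right side of (7) is at most $\zeta\tau t$ when $\xi_M=5/2$. Since $\|\cdot\|_2\le\|\cdot\|_F$, (2) follows. ∎

**(b)** We first check that $B\le CS$. Part (a) shows this for $C\ge4$. For the two remaining cases, recall that $\sum_iv_i=0$.

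- Let $C=3$. By (1), each entry of $\widehat{\mathbf M}-\mathbf M$ has the form $\sum_iv_i\theta_i$ with $\theta_i\in[0,1]$. Its modulus is at most $\frac12\sum_i|v_i|=\|\mathbf v\|_\infty\le\tau t$. Thus $B\le2S+S$.
- Let $C=2$, $a=T_{12}$ and $b=T_{21}$. The entries of $\widehat{\mathbf M}-\mathbf M$ are $\pm v_1(a-b)$. Also $\tau=1/|1-a-b|$ and $|a-b|\le1-|1-a-b|=1-1/\tau$. Thus $B\le\sqrt8\,Rt+\sqrt2\,R(\tau-1)t\le2S$.

The sample-size condition says that $\tau t<1/(2C)$, so $\widehat\pi_{\min}\ge\pi_{\min}-1/(2C)$. Using $C\pi_{\min}\le1\le\widehat\kappa$, we get
$$\pi_{\min}-2\widehat\pi_{\min}\le\tfrac1C-\pi_{\min}\le\widehat\kappa\,(1-C\pi_{\min}).$$
This rearranges to $(C\widehat\kappa+1)\pi_{\min}\le\widehat\kappa+2\widehat\pi_{\min}$. Now (9) yields
$$\|\widehat{\mathbf U}-\mathbf U\|_F\le\frac{(C\widehat\kappa+1)S}{\widehat\pi_{\min}}\le\frac{S}{\pi_{\min}}\Big(\frac{\widehat\kappa}{\widehat\pi_{\min}}+2\Big)\le\zeta\tau t,$$
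because $\xi_M\ge1$ and $C\widehat q_{\max}\ge1$. ∎

**(c)** Almost surely, $\widehat{\mathbf q}\to\mathbf q$ and $\widehat{\mathbf A}\to\mathbf U\boldsymbol\Lambda\mathbf T$. Hence $\widehat{\boldsymbol\pi}\to\boldsymbol\pi$ and $\widehat{\mathbf M}\to\mathbf M$, the estimator is eventually defined, and
$$\widehat{\mathbf U}-\mathbf U\to\mathbf U\boldsymbol\Lambda(\mathbf T-\mathbf M)\mathbf M^{-1}\boldsymbol\Lambda^{-1}\ne\mathbf 0.$$
The invertible matrix $\mathbf T$ has no zero column, so $q_{\min}>0$. The right side of (2) therefore tends to zero almost surely. ∎

## 3 Proof of Theorem 2

Work on the event of Lemma 1, which does not involve $\widehat{\mathbf T}$. Put $\widehat\tau=\|\widehat{\mathbf T}^{-1}\|_1$ and $\eta=\|\mathbf T-\widehat{\mathbf T}\|_{\max}$. Each column of $\widehat{\mathbf T}^{-1}$ has absolute sum at most $\widehat\tau$, and
$$\check{\boldsymbol\pi}-\boldsymbol\pi=\widehat{\mathbf T}^{-\top}\big[\widehat{\mathbf q}-\mathbf q+(\mathbf T-\widehat{\mathbf T})^\top\boldsymbol\pi\big].$$
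Consequently,
$$\|\widehat{\mathbf T}^{-1}\|_F\le\sqrt C\,\widehat\tau,\qquad\|(\mathbf T-\widehat{\mathbf T})\widehat{\mathbf T}^{-1}\|_{\max}\le\widehat\tau\eta,\qquad\|\check{\boldsymbol\pi}-\boldsymbol\pi\|_\infty\le\widehat\tau(t+\eta).$$
Apply (5) with $\mathbf G=\widehat{\mathbf T}$ and $\mathbf P=\mathrm{diag}(\check{\boldsymbol\pi})$. By Lemma 1 and (6),
$$\check\pi_{\min}\|\check{\mathbf U}-\mathbf U\|_F\le R\sqrt C\,\widehat\tau\,\big[\sqrt8\,t+\eta+(t+\eta)\big],$$
which implies (8). If $\widehat{\mathbf T}=\mathbf T$, the right side of (8) is $4R\sqrt C\,\tau t/\widehat\pi_{\min}$. As $\pi_{\min}\le1/2$ and $\widehat\kappa\ge1$, this is at most $\zeta\tau t$ for $\xi_M=2$. ∎

## 4 Proof of Theorem 3

Both $\mathbf M$ and $\mathbf T$ have unit row sums. By (4), they are equal exactly when
$$T_{jk}=\pi_jT_{jk}+\pi_kT_{kj}\qquad\text{for all }j\ne k.$$
The right side is symmetric in $j$ and $k$. The condition is therefore equivalent to $\mathbf T$ being symmetric with $(1-\pi_j-\pi_k)T_{jk}=0$ for all $j\ne k$. The factor $1-\pi_j-\pi_k$ is zero when $C=2$ and positive when $C\ge3$, which proves the first assertion.

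If the $\mathbf u_k$ are linearly independent, then $\mathbf U\boldsymbol\Lambda$ has a left inverse, and (H) is equivalent to $\mathbf M=\mathbf T$. ∎
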